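# On the Jordan blocks of systems with sparse random structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system whose structure is a directed Erdős–Rényi graph with constant mean degree $c$ is, with high probability, not structurally diagonalizable. We determine how far from diagonalizable it is. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the sizes of the Jordan blocks at zero of a generic matrix supported on such a graph with $n$ vertices. For every fixed $c>1$ we prove that
$$\lambda_m=\frac{2\log(n/m)}{\log(1/c_*)}+O_{\rm P}(1),$$
where $c_*<1$ solves $c_*e^{-c_*}=ce^{-c}$. The error is bounded in probability for each $m\le n$, with a bound that depends on neither $m$ nor $n$. In particular, the largest block has logarithmic size, although the graph contains paths of linear length. For fixed $c<1$, the formula holds with $c$ in place of $c_*$ and without the factor $2$. The main step is a rigidity estimate for the dual potentials of an optimal covering of the graph by paths and cycles.

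## 1. Introduction

A diagonalizable linear system splits into scalar modes. When diagonalizability fails, the sizes of the Jordan blocks measure the failure. They give the degree of the polynomial transients, the time at which the ranks of the powers of the state matrix stop falling, and the sensitivity of an eigenvalue to perturbation.

In structured system theory only the zero pattern of the state matrix is known. Almost all matrices with a given pattern have the same Jordan blocks at zero, and their nonzero eigenvalues are simple. The pattern is *structurally diagonalizable* when all these blocks have size one [18]. Zhang, Han, Xia and Li [19] studied this property for random digraphs. They showed that its probability tends to one when the mean degree exceeds $\log n$ by a diverging amount, and to zero when the mean degree is constant.

The obstruction they use at constant mean degree is an isolated edge, which gives a block of size two. This leaves a basic question: *how large are the Jordan blocks of a sparse random structure?* A block is never larger than the longest path, but above mean degree one that path has linear length. Moreover, a strongly connected digraph can carry a block of about half its order (Section 5). So the answer depends on how the giant component is covered by cycles, to within a bounded number of vertices.

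**Related work:** For a fixed pattern, the generic Jordan blocks are determined by coverings with disjoint paths and cycles. This is due to Gansner [5] for acyclic digraphs and to Poljak [13] in general; see also Hershkowitz and Schneider [7]. The minimum-cost flow formulation that we use follows Frank's treatment of chain families in posets [4].

For random patterns, the *number* of blocks at zero is the corank. Its asymptotics go back to Karp and Sipser [9], and Glasgow, Kwan, Sah and Sawhney [6] describe the corank of sparse Bernoulli matrices exactly for $c\ne e$. Sah, Sahasrabudhe and Sawhney [16] proved that the eigenvalue distribution of these matrices converges, and Coste and Zhu [3] located its outer edge. These results do not give the sizes of the blocks, and we know of no earlier estimate of the largest block for $c>1$.

The quantity $2\log n/\log(1/c_*)$ also occurs as a term in the diameter of sparse random graphs [15] and digraphs [2], where it comes from two long thin neighborhoods. Our lower bound uses similar neighborhoods. Our upper bound borrows the idea behind Pósa's rotation lemma [14], that a set of possible path endpoints cannot expand, and combines it with counting in the spirit of Karp [8].

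**Random graphs:** As in [19], $\mathcal G(n,p)$ is the random digraph on $n$ labeled vertices in which each of the $n^2$ possible edges, loops included, is present independently with probability $p$. We take $p=c/n$ with $c\neq1$ fixed.

This paper determines the size of the $m$th largest generic Jordan block of $\mathcal G(n,c/n)$, for each $m$, up to an error that is bounded in probability (Theorem 4.1). For $c>1$ the long blocks are twice as long as those of the subcritical graph $\mathcal G(n,c_*/n)$. The factor two appears because the giant component joins a long path entering it to a long path leaving it at a bounded loss. The main work is to prove that nothing does better. All results concern generic values of the free entries. We make no claim about the $0$–$1$ adjacency matrix.

## 2. Preliminaries: Generic Jordan blocks of directed graphs

Let $G=(V,E)$ be a digraph. A *realization* of $G$ is a real matrix $A$, indexed by $V$, with $A_{uw}=0$ whenever $uw\notin E$. Paths and cycles are directed. A single vertex is a path and a loop is a cycle.

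A *family* $F$ is a collection of vertex-disjoint paths and cycles. It covers $|F|$ vertices and contains $h(F)$ paths. For $k\ge1$ put
$$R_k(G)=\max_F\big(|F|-k\,h(F)\big),\qquad v(G)=\max_{F:\,h(F)=0}|F|.$$

**Definition 2.1.** A realization is *generic* if each of its powers has the largest possible rank. This excludes only a proper algebraic set. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the sizes of the Jordan blocks at zero of a generic realization, padded with zeros, and put
$$b_k=\#\{i:\lambda_i>k\},\qquad \Delta_k=\sum_i(\lambda_i-k)_+=\sum_{j\ge k}b_j .$$

**Lemma 2.2** (Poljak [13]). *A generic realization satisfies $\operatorname{rank}A^k=R_k(G)$ for every $k\ge1$.*

We recall a proof in Section 3. Since $R_k=v(G)$ for large $k$, the lemma gives
$$\Delta_k=R_k-v(G),\qquad b_k=R_k-R_{k+1}\le h(F)\quad\text{for every $F$ attaining }R_k. \tag{2.1}$$
Suitable weights on a largest family of cycles produce $v(G)$ distinct nonzero eigenvalues. So the nonzero eigenvalues of almost every realization are simple, and $G$ is structurally diagonalizable exactly when $\lambda_1\le1$.

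Table 1 lists the remaining notation.

| Notation | Definition |
|---|---|
| $N^+(U)$, $N^-(U)$ | the sets of out-neighbors and in-neighbors of $U$; they may meet $U$ |
| $\partial^\pm(U)$ | the size of the symmetric difference $U\triangle N^\pm(U)$ |
| $O$ | the vertices reachable from a cycle; $N^+(O)=O$ |
| $I$ | the vertices from which a cycle is reachable; $N^-(I)=I$ |
| $X$ | the *core* $O\cap I$ |
| $I_j$ | the vertices at which a walk with $j$ edges starts; $I_{j+1}=N^-(I_j)$ |

*Table 1. Notation for a digraph $G$.*

The sets $I_j$ decrease to $I$. Every cycle lies in $X$, and a walk between two vertices of $X$ stays in $X$.

Below, $C$ and $\kappa$ are positive constants that depend only on $c$ and may change from line to line, and $n$ is sufficiently large. We write $O_{\rm P}(1)$ for a tight family of random variables.

## 3. Graph-theoretic criteria for long Jordan blocks

This section is deterministic. We describe optimal families by network flows and derive a necessary condition for a long block.

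**Definition 3.1.** Fix $k\ge1$ and, optionally, a *root* $z\in V$. Put $k_z=0$ and $k_v=k$ for every other vertex $v$. The *network* of $G$ has nodes $v^-,v^+$ for $v\in V$, one further node $o$, and the following arcs:

- $v^-\to v^+$, of gain $1$ and capacity $1$;
- $u^+\to w^-$ for each $uw\in E$, of gain $0$;
- $v^+\to o$, of gain $0$, and $o\to v^-$, of gain $-k_v$.

Only the arcs of the first kind have finite capacity.

Integer circulations correspond to families. The gain of $F$ is $|F|$ minus $k$ times the number of its paths that do not start at the root. We call $F$ *optimal* if its gain is maximal. Without a root, the maximum is $R_k(G)$.

The *residual network* of $F$ consists of the unsaturated arcs together with the reverses of the used arcs, whose gains are negated. A *potential* for $F$ is an integer function $\pi$ on the nodes, with $\pi(o)=0$, such that $\pi(\alpha)-\pi(\beta)$ is at least the gain of every residual arc $\alpha\to\beta$. With $r(v)=\pi(v^-)$ and $s(v)=\pi(v^+)$, this means:

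- **(P1)** $s(u)\ge r(w)$ for every edge $uw$, with equality on the edges of $F$;
- **(P2)** $r(v)\le k_v$, with equality if $v$ starts a path, and $s(v)\ge0$, with equality if $v$ ends a path;
- **(P3)** $r(v)\le s(v)+1$ if $v$ is covered, and $r(v)\ge s(v)+1$ otherwise.

We use the standard optimality conditions for flows [1, Chapter 9]. A family is optimal if and only if it has a potential, and all optimal families have the same potentials.

Let $d(\alpha,\beta)$ be the largest gain of a walk from $\alpha$ to $\beta$ in the residual network of an optimal family. It equals the minimum of $\pi(\alpha)-\pi(\beta)$ over all potentials, so it does not depend on the family. For integers $t\ge0$ put
$$U_t(w)=\{u:d(w^-,u^+)\ge-t\},\qquad W_t(u)=\{w:d(w^-,u^+)\ge-t\}.$$

*Proof of Lemma 2.2.* Let $F$ be optimal without a root. The $k$th power of the $0$–$1$ matrix of $F$ has rank at least $R_k$.

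Conversely, take a potential and put $Y_j=\{v:r(v)\le j\le s(v)\}$ for $0\le j\le k$. By (P1)–(P3),
$$\sum_j|Y_j|\le\sum_{v\text{ covered}}(s(v)-r(v)+1)=R_k.$$
Every walk $v_k\to\cdots\to v_0$ has $v_j\in Y_j$ for some $j$. Otherwise induction gives $s(v_j)\ge j$ and $r(v_j)\ge j+1$ for all $j$, which contradicts $r(v_k)\le k$. Grouping the walks by the least such $j$ writes $A^k$ as a sum of matrices of ranks at most $|Y_0|,\dots,|Y_k|$. ∎

The next lemma says that when $U_t$ grows slowly, it nearly equals its own out-neighborhood.

**Lemma 3.2** (Slow growth). *Fix $w$ and write $U_t=U_t(w)$. For every $t\ge1$,*
$$U_t=V\quad\text{or}\quad \partial^+(U_t)\le2|U_t\setminus U_{t-1}|+5. \tag{3.1}$$
*The same holds for the sets $W_t(u)$, with $\partial^-$ in place of $\partial^+$.*

*Proof.* Fix an optimal $F$ and put $D(\beta)=d(w^-,\beta)$.

Suppose that $D(o)\ge k-t$. Then $D\ge-t$ at $o$ and at every node $v^-$. Each node $v^+$ is entered from one of these by a residual arc of nonnegative gain, so $U_t=V$.

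Now suppose that $D(o)<k-t$. If $y\ne z$ starts a path, the residual arc $y^-\to o$ has gain $k$, so $D(y^-)<-t$.

Let $y\in N^+(U_t)\setminus\{z\}$. Then $D(y^-)\ge-t$, so $y$ does not start a path. If $y$ is uncovered, then $y\in U_t$. If $y$ is covered, its predecessor on $F$ lies in $U_t$. This defines an injection into $U_t$, so
$$|N^+(U_t)|\le|U_t|+1.$$

Let $u\in U_{t-1}\setminus\{w,z\}$. If $u$ is covered, the arc $u^+\to u^-$ gives $D(u^-)\ge-t$. Then $u$ has a predecessor on $F$, and that predecessor lies in $U_t$. If $u$ is uncovered, the only residual arc into $u^+$ comes from $u^-$, so again $D(u^-)\ge-t$. A best walk to $u^-$ cannot arrive from $o$, because $D(o)-k<-t$. It therefore arrives from an in-neighbor of $u$ that lies in $U_t$. In both cases $u\in N^+(U_t)$, so
$$|U_t\setminus N^+(U_t)|\le|U_t\setminus U_{t-1}|+2.$$
The two displayed inequalities give (3.1).

For $W_t(u)$, put $D(\alpha)=d(\alpha,u^+)$. If $D(o)\ge-t$, then $D\ge-t$ at every node $v^+$. Each $v^-$ has a residual arc of nonnegative gain to $o$ or to such a node, so $W_t=V$. Otherwise $D(y^+)<-t$ whenever $y$ ends a path, and the same argument applies with all arcs reversed. ∎

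**Lemma 3.3** (Necessary condition for a long block). *Let $k=2\ell$, let $F$ be optimal without a root, and let $(r,s)$ be a potential. Let $v_0,\dots,v_\ell$ be the first vertices of a path of $F$, and put $\sigma=\{v_0,\dots,v_{\ell-1}\}$. Compute the sets $U_t(w)$ in the network of $G-\sigma$ with root $z=v_\ell$. If $w\notin\sigma\cup\{z\}$ and $r(w)\le\ell$, then*
$$G\text{ has no edge from }U_{\ell-1-i}(w)\text{ to }v_i\qquad(0\le i<\ell). \tag{3.2}$$

*Proof.* Restrict $(r,s)$ to $G-\sigma$ and reset $r(z)$ to $0$. Then (P1)–(P3) hold for $F-\sigma$ in the rooted network. Hence every $u\in U_t(w)$ satisfies $s(u)\le r(w)+t\le\ell+t$.

In $G$ we have $r(v_0)=2\ell$ and $r(v_{i+1})=s(v_i)\ge r(v_i)-1$. So an edge $uv_i$ forces $s(u)\ge2\ell-i$, which is impossible for $u\in U_{\ell-1-i}(w)$. ∎

The sets in (3.2) are determined by $G-\sigma$, $z$ and $w$. In a random digraph they are therefore independent of the edges entering $\sigma$.

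**Lemma 3.4.** *Add edges $u_1w_1,\dots,u_Lw_L$ to $G$, allowing parallel edges. If $d(w_i^-,u_j^+)<0$ in the network of $G$ for all $i,j$, then no optimal family of the enlarged digraph uses a new edge.*

*Proof.* Let $F$ be optimal for $G$. Any circulation of the enlarged network differs from $F$ by a sum of cycles made of residual arcs and new arcs. A cycle without new arcs has gain at most zero. Any other cycle consists of new arcs, of gain zero, and residual walks from nodes $w_i^-$ to nodes $u_j^+$, so its gain is negative. Thus a family that uses a new edge has smaller gain than $F$. ∎

## 4. Asymptotic analysis of the Jordan block sizes

For $c>1$, let $x\in(0,1)$ solve $x=1-e^{-cx}$. Then $c_*=ce^{-cx}$. Put
$$\gamma=\begin{cases}c,&0<c<1,\\ \sqrt{c_*},&c>1.\end{cases}$$

**Theorem 4.1.** *Fix $c>0$ with $c\ne1$, and let $G\sim\mathcal G(n,c/n)$. For every $\varepsilon>0$ there is $B=B(c,\varepsilon)$ such that, for all large $n$ and every $1\le m\le n$,*
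$$\mathrm P\left(\Big|\lambda_m-\frac{\log(n/m)}{\log(1/\gamma)}\Big|>B\right)\le\varepsilon .$$

We prove the following two estimates.

- **(U)** $\mathbb E\,b_k\le Cn\gamma^k$ for $1\le k\le\log^2n$.
- **(L)** For every $\varepsilon>0$ there is $\eta>0$ such that, for large $n$, $\mathrm P(\Delta_k\ge\eta n\gamma^k)\ge1-\varepsilon$ whenever $k\ge1$ and $\eta n\gamma^k\ge1$.

*Proof of Theorem 4.1 from (U) and (L).* Markov's inequality gives $\mathrm P(\lambda_m>k)=\mathrm P(b_k\ge m)\le Cn\gamma^k/m$. This is the upper bound. It also shows that $\lambda_1\le\log^2n$ with probability $1-o(1)$.

Take $\eta$ from (L). By (U) and Markov's inequality, there is an integer $B'=B'(c,\varepsilon)\ge1$ such that $\Delta_{k+B'}\le\eta n\gamma^k/2$ with probability at least $1-\varepsilon-o(1)$. Since $\Delta_k\le B'b_k+\Delta_{k+B'}$, estimate (L) gives
$$b_k\ge\frac{\eta n\gamma^k}{2B'}$$
with probability at least $1-2\varepsilon-o(1)$.

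Choose the largest $k\ge1$ for which the right side is at least $m$. On the event above, $\lambda_m>k$. If there is no such $k$, then $\log(n/m)$ is bounded and $\lambda_m\ge0$ suffices. ∎

### 4.1. Jordan block analysis of subcritical graphs

**Proposition 4.2.** *(U) and (L) hold for $c<1$.*

*Proof.* Let $Y$ count the paths with $\ell=k+1$ vertices. Then $\mathbb EY=(1+o(1))nc^k$ for $k\le\log^2n$. Some optimal family has no path with $k$ or fewer vertices, so $b_k\le Y$ by (2.1). This proves (U).

Let $Y'$ count the ordered pairs of such paths that share a vertex, including equal pairs. Fix the first path. Suppose that the second meets it in $a$ maximal common subpaths, with $q$ vertices in total. The second path then has $\ell-q$ further vertices and $\ell-1-q+a$ further edges.

The conditional expected number of second paths with $a=1$ is at most $\sum_q(\ell-q+1)^2c^{\ell-q}\le C$. For $a\ge2$ it is at most $\sum_{a\ge2}\ell^{3a}n^{1-a}=o(1)$. Hence $\operatorname{Var}Y\le\mathbb EY'\le C\,\mathbb EY$.

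By Turán's theorem, $G$ has at least $Y^2/Y'$ disjoint paths with $\ell$ vertices, so $\Delta_k\ge Y^2/Y'-v(G)$. Counting cycles gives $\mathbb E\,v(G)\le c/(1-c)$. The inequalities of Chebyshev and Markov now give (L). ∎

### 4.2. Jordan block analysis of supercritical graphs

From now on $c>1$ and $p=c/n$. We will delete a few vertices, so Lemmas 4.3–4.5 and Proposition 4.6 are stated for $G\sim\mathcal G(n',p)$ with $n-2\log^2n\le n'\le n$.

**Lemma 4.3.** *There are $\delta,\kappa>0$ such that $\mathrm P(v(G)<\delta n)\le e^{-\kappa n}$ and, with probability at least $1-\exp(-n^{1/4})$, the following hold.*

- **(T1)** *$v(G)\ge\delta n$, and both $|O|$ and $|I|$ are within $n^{2/3}$ of $xn$.*
- **(T2)** *Every set $U$ with $\mu:=\min(|U|,|U\triangle O|)\ge\sqrt n$ satisfies $\partial^+(U)\ge\kappa n(\mu/n)^{5/4}$. The same holds with $I$ and $\partial^-$.*

The proof is in Appendix A. We fix $\delta<x$ and call $G$ *typical* if (T1) and (T2) hold.

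We use one counting observation several times. Suppose that a monotone sequence moves by at least $\kappa n(a/n)^{5/4}$ per step while it lies in $[a,2a]$. Then it spends at most $C(n/a)^{1/4}$ steps there. If this holds in every dyadic range above $a$, it spends at most $C(n/a)^{1/4}$ steps in $[a,n]$.

Since $\partial^-(I_j)=|I_j\setminus I_{j+1}|$, this observation and (T2) show that every typical digraph satisfies
$$|I_j\setminus I|\le Cn(j+1)^{-4}+\sqrt n\qquad(j\ge0). \tag{4.1}$$

**Lemma 4.4** (New edges are used). *Add $L\le n$ independent uniformly random edges to $G$, allowing parallel edges, and put $\delta_1=\delta/(8c)$. With probability at least $1-Ce^{-\kappa L}$, some largest family of cycles of the enlarged digraph uses at least $\delta_1L$ new edges. For any fixed $k$ and root $z$, the same holds for optimal families of the rooted network.*

*Proof.* Generate $G$ from $M$ independent uniformly random edges, where $M$ is Poisson with mean $-n'^2\log(1-p)$. Repeated edges do not affect the optimization.

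Condition on $M$. Choose a largest family of cycles, or an optimal family, uniformly at random in the multigraph with $M+L$ labeled edges. Let $J$ be its set of edge labels. By exchangeability, $J$ is a uniform subset of $\{1,\dots,M+L\}$ given its size.

The gain of the family is at least $v(G)$ and at most $|J|+1$. So, except with probability $Ce^{-\kappa n}$, we have $|J|\ge\delta n-1$ and $M\le2cn$. Under these two conditions, the number of new labels in $J$ is hypergeometric with mean at least $2\delta_1L$. The Chernoff bound completes the proof. ∎

#### 4.2.1. The upper bound

We first show that for most $w\in I$, the sets $U_t(w)$ reach size about $xn$ after boundedly many steps.

**Lemma 4.5** (Growth). *Let $G$ be typical, and let $U_0\subseteq U_1\subseteq\cdots$ satisfy (3.1). Suppose that $|U_0|\ge\beta n$ with $\beta\ge n^{-1/2}$. Then, for $T=\lceil C\beta^{-1/4}\rceil$,*
$$|O\setminus U_T|\le\frac{\delta n}{32},\qquad |U_t|\ge|O|-\sqrt n-\frac{Cn}{(t-T)^4}\quad(t>T).$$
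*The same holds with $I$ and $\partial^-$.*

*Proof.* Once $U_t=V$ there is nothing to prove. Before that, put $\mu_t=\min(|U_t|,|U_t\triangle O|)$. By (3.1) and (T2),
$$|U_t|-|U_{t-1}|\ge\kappa n(\mu_t/n)^{5/4}\quad\text{whenever }\mu_t\ge\sqrt n.$$

While $|U_t|\le|O|/2$, we have $\mu_t=|U_t|$. By the counting observation, this phase lasts at most $C\beta^{-1/4}$ steps.

Afterwards $\mu_t\ge|O|-|U_t|$, and the observation applied to $|O|-|U_t|$ gives the second inequality. In this second phase, every step with $|O\setminus U_t|>\delta n/32$ adds at least $\kappa n$ vertices. There are at most $C$ such steps, which gives the first inequality. ∎

**Proposition 4.6** (Rigidity). *Fix $k\ge1$ and a root $z$. There is a function $K=K(G,z)$, with values in $\mathbb N\cup\{\infty\}$, such that, uniformly in $k$,*
$$\mathrm P(K=\infty)\le Ce^{-\kappa n^{1/8}},\qquad \mathrm P(t<K<\infty)\le Ce^{-\kappa t^2}\quad(t\ge1).$$
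*If $K<\infty$, then $G$ is typical and all but $\delta n/16$ vertices $w\in I$ satisfy*
$$|U_t(w)|\ge xn-2n^{2/3}-Cn(t-K)^{-4}\quad\text{for all }t>K. \tag{4.2}$$

*Proof.* Let $\rho$ be the proportion of pairs $(w,u)\in V^2$ with $d(w^-,u^+)\ge0$. Add $L\le n$ random edges $u_iw_i$. Each pair $(w_i,u_j)$ is uniform on $V^2$.

If $\rho\le1/(2L^2)$, the hypothesis of Lemma 3.4 therefore holds with conditional probability at least $1/2$. In that case no optimal family uses a new edge. Comparing with Lemma 4.4, we get
$$\mathrm P\big(\rho\le1/(2L^2)\big)\le Ce^{-\kappa L}\qquad(1\le L\le n). \tag{4.3}$$

Put $K=\infty$ if $G$ is not typical or $\rho<n^{-1/4}$. Otherwise put $K=\lceil C'\rho^{-1/4}\rceil$ for a large constant $C'$. Both probability bounds follow from (4.3) and Lemma 4.3.

Assume that $K<\infty$. The set $H=\{u:|W_0(u)|\ge\rho n'/2\}$ has at least $\rho n'/2$ elements. By Lemmas 3.2 and 4.5, there is $T\le C\rho^{-1/4}$ such that
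$$|I\setminus W_T(u)|\le\delta n/32\quad\text{for every }u\in H.$$
Double counting shows that all but $\delta n/16$ vertices $w\in I$ lie in $W_T(u)$ for at least half of the $u\in H$. Each such $w$ has $|U_T(w)|\ge\rho n'/4$. Lemma 4.5, applied to the sequence $U_{T+t}(w)$, gives (4.2). ∎

**Theorem 4.7.** *(U) holds for $c>1$.*

*Proof.* Using (4.1), fix a constant $j$ such that $|I_j\setminus I|\le\delta n/16$ in every typical digraph. Since $b_k\le n$ and $b_k$ is nonincreasing in $k$, it suffices to treat $k=2\ell$ with $j<\ell\le\log^2n$.

*Step 1: many edges lie at low height.* Let $F$ be optimal without a root, and let $(r,s)$ be a potential. Call an edge of $F$ *inner* if it lies on a cycle of $F$, or on a path of $F$ with at least $j$ further edges on each side. The number of inner edges is at least
$$|F|-(2j+1)h(F)\ge R_k\ge v(G).$$

The *height* of an edge $uw$ of $F$ is $s(u)=r(w)$. Let $\mathcal L$ be the event that, for some optimal $F$ and some potential, at least $\delta n/2$ inner edges have height at most $\ell$.

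Reversing all edges of $G$ preserves its law and preserves $b_k$. It turns $(r,s)$ into the potential $(k-s,k-r)$, and a height $a$ into $k-a$. So if $v(G)\ge\delta n$, then $\mathcal L$ holds for $G$ or for its reverse. Consequently
$$\mathbb E\,b_k\le2\,\mathbb E[b_k\mathbf 1_{\mathcal L}]+ne^{-\kappa n}. \tag{4.4}$$

*Step 2: each path of $F$ has many witnesses.* Consider a path $v_0\cdots v_\ell$ of $G$, and put $\sigma=\{v_0,\dots,v_{\ell-1}\}$ and $z=v_\ell$. A vertex $w\notin\sigma$ is a *witness* for this path if one of the following holds:

- $K(G-\sigma,z)=\infty$;
- $K(G-\sigma,z)<\infty$, and $w$ satisfies (4.2) in $G-\sigma$ as well as (3.2).

Let $Z$ be the number of pairs consisting of such a path and a witness for it.

Suppose that $\mathcal L$ holds. Every path of the optimal family $F$ has at least $k\ge\ell+1$ vertices. We claim that its initial segment $v_0\cdots v_\ell$ has at least $\delta n/4$ witnesses. This is clear if $K=\infty$.

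Otherwise $G-\sigma$ is typical. At least $\delta n/2-\ell-1$ vertices $w\notin\sigma\cup\{z\}$ are heads of inner edges of height at most $\ell$. They all satisfy (3.2), by Lemma 3.3. They lie in $I_j(G-\sigma)$, because following $F$ forward from them avoids $\sigma$. By the choice of $j$ and Proposition 4.6, at most $\delta n/8$ of them fail (4.2). This proves the claim, and (2.1) gives
$$b_k\mathbf 1_{\mathcal L}\le\frac{4Z}{\delta n}. \tag{4.5}$$

*Step 3: witnesses are rare.* Fix distinct vertices $v_0,\dots,v_\ell$ and a vertex $w\notin\sigma$. The edges $v_iv_{i+1}$, the digraph $G-\sigma$, and the edges from $V\setminus\sigma$ into $\sigma$ are mutually independent.

If $K<\infty$ and $w$ satisfies (4.2), then
$$\sum_{t=0}^{\ell-1}|U_t(w)|\ge\ell xn-C(K+1)n,$$
because $\sum t^{-4}$ converges and $\ell n^{2/3}\le n$. Given $G-\sigma$, condition (3.2) then has probability at most $e^{-cx\ell+C(K+1)}$.

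Proposition 4.6 gives $\mathbb E[e^{CK};K<\infty]=O(1)$. It also gives $\mathrm P(K=\infty)\le e^{-cx\ell}$, since $\ell\le\log^2n$. Therefore
$$\mathbb EZ\le n^{\ell+2}p^\ell\cdot Ce^{-cx\ell}=Cn^2c_*^{\,\ell}.$$
With (4.4) and (4.5), this gives $\mathbb E\,b_k\le Cnc_*^{\,\ell}=Cn\gamma^k$. ∎

#### 4.2.2. The lower bound

An *out-arm of length $\ell$* is a path that consists of a vertex of $X$, called its *base*, followed by $\ell$ vertices outside $I$. An *in-arm* is an out-arm of the reversed digraph. Apart from their bases, out-arms lie in $O\setminus I$ and in-arms lie in $I\setminus O$.

**Lemma 4.8.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $\ell\ge1$ and $\eta nc_*^{\,\ell}\ge1$, then with probability at least $1-\varepsilon$ there are at least $\eta nc_*^{\,\ell}$ vertex-disjoint out-arms of length $\ell$. The same holds for in-arms.*

The proof is in Appendix B. We will join in-arms to out-arms through the core. This needs a bound on the paths outside the core.

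**Lemma 4.9.** *Let $\mathcal P$ be the set of paths of $G$ that have no interior vertex in $X$. Then $|\mathcal P|/n=O_{\rm P}(1)$.*

*Proof.* Fix a possible path with $j$ interior vertices, where $1\le j\le\log^2n$. Let $G'$ be $G$ with all $j+2$ vertices of the path deleted.

If the path belongs to $\mathcal P$, an initial segment of its interior lies outside $O$ and the rest of its interior lies outside $I$. Vertices of the first kind have no in-neighbor in $O(G')$. Vertices of the second kind have no out-neighbor in $I(G')$. Sum over the $j+1$ possible splits and apply (T1) to $G'$. The expected number of members of $\mathcal P$ with $j$ interior vertices is at most
$$n^{j+2}p^{j+1}\big(C(j+1)e^{-cxj}+e^{-n^{1/4}}\big)\le Cn(j+1)c_*^{\,j}.$$

These bounds sum to $O(n)$, and the expected number of paths with at most two vertices is also $O(n)$. For $j=\lfloor\log^2n\rfloor$ the bound is $o(1)$, and any longer member of $\mathcal P$ contains a member of that length. ∎

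We also use a symmetry. Given permutations $\alpha,\beta$ of $X$, form $G^{\alpha,\beta}$ as follows. For each $y\notin X$, replace every edge $yw$ with $w\in X$ by $y\alpha(w)$, and every edge $uy$ with $u\in X$ by $\beta(u)y$.

No walk leaves $X$ and returns, either before or after this change. So the change preserves the core $X$, the induced digraph $G[X]$ and the number of edges, and it is invertible. If $\alpha$ and $\beta$ are independent and uniform given $G$, then $G^{\alpha,\beta}$ has the same law as $G$.

**Lemma 4.10** (Linking). *For every $\varepsilon>0$ there are positive integers $Q,L_0$ and a number $\theta>0$ such that the following holds for $L_0\le L\le\theta n$. Given $G$, let $S,T$ be independent uniform subsets of $X$ of size $\min(QL,|X|)$. With probability at least $1-\varepsilon$, the digraph $G[X]$ contains a family $F$ whose paths all start in $S$ and end in $T$, with*
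$$h(F)\ge\delta_1L/2,\qquad |F|\ge v(G)-QL.$$

*Proof.* Add $L$ random edges $u_iw_i$. Take the family of cycles supplied by Lemma 4.4 and delete its new edges. With probability at least $1-Ce^{-\kappa L}$, this leaves a family $F_0$ in $G$ with $|F_0|\ge v(G)$ and $h(F_0)\ge\delta_1L$. Each path of $F_0$ runs from some $w_i$ to some $u_j$.

Let $a$ be the number of members of $\mathcal P$ that start at some $w_i$, plus the number that end at some $u_j$. Let $a'$ be the number that do both. Then
$$\mathbb E[a\mid G]\le2L|\mathcal P|/n,\qquad\mathbb E[a'\mid G]\le L^2|\mathcal P|/n^2.$$
By Lemma 4.9 and Markov's inequality, we can choose $Q,L_0,\theta$ so that, with probability at least $1-\varepsilon$, the family $F_0$ exists, $a\le QL$ and $a'\le\delta_1L/2$.

Each path of $F_0$ meets $X$ in a subpath or not at all, and at most $a'$ paths miss $X$. At most $a$ vertices of $F_0$ lie outside $X$. Hence the restriction $F$ of $F_0$ to $X$ satisfies both inequalities of the lemma.

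Let $S_0$ be the set of vertices at which a path starting from some $w_i$ can first meet $X$. Let $T_0$ be the set of vertices at which a path ending at some $u_j$ can last meet $X$. The paths of $F$ start in $S_0$ and end in $T_0$, and $|S_0|,|T_0|\le a\le QL$.

Now replace $G$ by $G^{\alpha,\beta}$ for independent uniform $\alpha,\beta$. Also apply $\alpha$ to those $w_i$ that lie in $X$, and $\beta$ to those $u_j$ that lie in $X$. This preserves the joint law of $G$ and the new edges. It fixes $G[X]$ and turns $(S_0,T_0)$ into $(\alpha S_0,\beta T_0)$. So, given $G[X]$ and their sizes, $S_0$ and $T_0$ are independent uniform subsets of $X$. Enlarging them at random to the stated size proves the lemma. ∎

**Theorem 4.11.** *(L) holds for $c>1$.*

*Proof.* Take $Q,L_0,\theta$ from Lemma 4.10, and take $\eta\le\theta$ from Lemma 4.8. Given $k$, put
$$\ell=\Big\lceil\frac{k+1}{2}+\frac{Q}{\delta_1}\Big\rceil,\qquad L=\lfloor\eta nc_*^{\,\ell}/Q\rfloor .$$
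If $n\gamma^k$ exceeds a constant depending on $c$ and $\varepsilon$, then $L_0\le L\le\theta n$. Moreover, $L$ is then at least a positive multiple of $n\gamma^k$, with a factor depending only on $c$ and $\varepsilon$.

With probability at least $1-2\varepsilon$, there are $QL$ disjoint in-arms and $QL$ disjoint out-arms of length $\ell$. Let $S_1$ and $T_1$ be their sets of bases. In $G^{\alpha,\beta}$ the corresponding arms have bases $\alpha S_1$ and $\beta T_1$. Given $G$, these are independent uniform subsets of $X$.

Apply Lemma 4.10, and extend each path of the resulting family by an arm at both ends. With probability at least $1-3\varepsilon$, this gives a family in $G^{\alpha,\beta}$ that has $j\ge\delta_1L/2$ paths and covers at least $v(G)-QL+2\ell j$ vertices.

Since $v(G^{\alpha,\beta})=v(G)$, identity (2.1) gives
$$\Delta_k(G^{\alpha,\beta})\ge(2\ell-k)j-QL\ge j\ge\delta_1L/2.$$
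As $G^{\alpha,\beta}$ has the law of $G$, this proves (L), after renaming $\varepsilon$ and $\eta$. ∎

This completes the proof of Theorem 4.1. Table 2 summarizes the results.

| Regime | Size of the $m$th largest block | Expected number of blocks larger than $k$, for $k\le\log^2n$ |
|---|---|---|
| fixed $0<c<1$ | $\dfrac{\log(n/m)}{\log(1/c)}+O_{\rm P}(1)$ | $O(nc^k)$ |
| fixed $c>1$ | $\dfrac{2\log(n/m)}{\log(1/c_*)}+O_{\rm P}(1)$ | $O(nc_*^{k/2})$ |

*Table 2. Generic Jordan blocks at zero in $\mathcal G(n,c/n)$.*

## 5. Examples and validation

We report no simulations. The following exact examples show what each half of the proof has to control.

**Case 1: two arms on a cycle.** Attach an in-arm and an out-arm, each of length $\ell$, to a cycle. Suppose that the route along the cycle from the first base to the second misses $a\le\ell$ vertices of the cycle. Comparing families with zero, one and two paths gives
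$$\Delta_k=\max\{0,\ 2\ell-a-k,\ 2\ell-2k\}.$$
So $(\lambda_1,\lambda_2)=(2\ell-a,a)$. The cycle merges the two arms into one block, with a loss $a$. Lemma 4.10 shows that the core of a random digraph can merge many pairs of arms at a bounded average loss.

**Case 2: a long block without arms.** Take two cycles of length $q+1$ that share one vertex. This digraph is strongly connected, has $2q+1$ vertices, and satisfies $v(G)=q+1$. One path covers every vertex, so $\lambda_1=q$. An upper bound must therefore also control blocks created inside the core. Theorem 4.7 does so, since its proof makes no assumption on where the paths of $F$ lie.

For reference, the coefficient of $\log n$ in $\lambda_1$ is approximately $1.44$, $4.27$, $2.22$ and $1.16$ at $c=0.5$, $1.5$, $2$ and $3$, respectively.

## 6. Implications for structured systems

Let $A$ be a generic realization of $\mathcal G(n,c/n)$ with $c>1$ fixed. For the system $\xi(t+1)=A\xi(t)$, the states that can occur at time $k$ form a space of dimension $v(G)+\Delta_k$. This space stops shrinking exactly at time $\lambda_1$, the Drazin index of $A$. By Theorem 4.1, that time is $2\log n/\log(1/c_*)+O_{\rm P}(1)$.

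The same number governs sensitivity. Under a suitable perturbation of size $\tau\to0$, which need not respect the pattern, the zero eigenvalue moves by order $\tau^{1/\lambda_1}$ [11]. So its Hölder exponent is of order $1/\log n$.

The index can also be estimated in linear time, without solving a flow problem.

**Corollary 6.1.** *Fix $c>1$ and let $G\sim\mathcal G(n,c/n)$. Repeatedly delete all vertices of out-degree zero, and let $H^+$ be the number of rounds until no such vertex remains. Define $H^-$ in the same way for in-degree zero, starting again from $G$. Then*
$$\lambda_1=H^++H^-+O_{\rm P}(1).$$

*Proof.* The number $H^+$ is the largest number of vertices on a path outside $I$. Lemma 4.8 gives $H^+\ge\log n/\log(1/c_*)-O_{\rm P}(1)$.

A path outside $I$ sends no edge to $I(G')$, where $G'$ is $G$ with the path deleted. As in Lemma 4.9, the expected number of such paths with $j\le\log^2n$ vertices is at most $Cnc_*^{\,j}$. This gives the matching upper bound on $H^+$. The same estimates hold for $H^-$, and Theorem 4.1 finishes the proof. ∎

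## 7. Conclusions

For fixed mean degree $c\ne1$, we determined the size of each generic Jordan block at zero of a random digraph, up to an error bounded in probability. For $c>1$, the largest block is, up to such an error, the sum of the depths of the acyclic parts upstream and downstream of the core.

Our constants depend on $c$, so the results cover neither the critical window nor growing mean degree. The limiting behavior of the bounded error, and the corresponding question for the $0$–$1$ adjacency matrix, are not settled here.

## Appendix A. Proof of Lemma 4.3

**A long cycle.** We use the depth-first search argument of Krivelevich and Sudakov [10]. Fix $1<c_1<c$. Write $G$ as the union of independent digraphs $G_1$ and $G_2$, where $G_1$ has edge probability $c_1/n$ and $G_2$ has edge probability at least $(c-c_1)/n$. Choose $0<\delta'<\beta<1$ with $c_1(\beta-\delta')(1-\beta)>\beta$.

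Run depth-first search on $G_1$, querying edges from the top of the stack to unvisited vertices. Stop when $\lceil\beta n\rceil$ vertices have been visited. At most $\lceil\beta n\rceil$ answers have been positive, and every pair of a finished and an unvisited vertex has been queried.

If the stack has fewer than $\delta'n$ vertices, there have been at least $(\beta-\delta')(1-\beta-o(1))n^2$ queries. By the Chernoff bound, so few positive answers among that many initial queries has probability at most $e^{-\kappa n}$.

The stack is a path. Except with probability $e^{-\kappa n}$, the digraph $G_2$ has an edge from its last third to its first third. This closes a cycle of length at least $\delta n$, for a suitable $\delta>0$.

**A counting principle.** For a set $U$ of size $a$, the set $N^+(U)$ contains each vertex independently with probability $f(a)=1-(1-p)^a$. Let $\Xi$ be a random set with this law. The law depends only on $a$, so
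$$\mathbb E\,\#\{U:|U|=a,\ \partial^+(U)\le D\}=\mathbb E\,\#\{U:|U|=a,\ |U\triangle\Xi|\le D\}\le\Big(\frac{en}{D}\Big)^D\,\mathrm P\big(\big||\Xi|-a\big|\le D\big). \tag{A.1}$$
For $D=0$ the first factor is read as $1$.

**Proof of (T1).** If $a\ge\delta n$ and $|a-xn|>n^{2/3}$, then $|n'f(a)-a|\ge\kappa n^{2/3}$. By (A.1) with $D=0$, some set of such a size satisfies $N^+(U)=U$ with probability at most $ne^{-\kappa n^{1/3}}$. Since $N^+(O)=O$ and $|O|\ge v(G)$, the estimate for $|O|$ follows.

**Proof of (T2) for small sets.** Fix $x_0\in(0,x)$ with $\theta_0:=ce^{-cx_0}<1$. The function $(1-e^{-cu})/u$ is decreasing and equals $1$ at $u=x$. So there is $\kappa_1>0$ with $n'f(a)\ge(1+\kappa_1)a$ for $\sqrt n\le a\le x_0n$.

Put $D=\kappa_0n(a/n)^{5/4}$ for a small constant $\kappa_0$. If $\kappa_0\le\kappa_1/2$, the probability in (A.1) is at most $e^{-\kappa_2a}$, with $\kappa_2>0$ independent of $\kappa_0$. Also
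$$D\log(2en/D)\le C\kappa_0\log(1/\kappa_0)\,a\le\kappa_2a/2 \tag{A.2}$$
when $\kappa_0$ is small enough. Summing over $a$ proves (T2) for $|U|\le x_0n$, except with probability $e^{-\kappa\sqrt n}$.

**Proof of (T2) for large sets.** Consider pairs $U\subseteq U'$ with $|U|\ge x_0n$ and $a:=|U'\setminus U|\ge\sqrt n/2$. Such a pair gives a coloring of $V$ with classes $U$, $U'\setminus U$ and $V\setminus U'$. The pair $N^+(U)\subseteq N^+(U')$ gives a second, random coloring.

In the random coloring the vertices are colored independently, with a law that depends only on $|U|$ and $a$. The middle color has probability at most
$$(1-p)^{|U|}\,pa\le\theta_0a/n.$$
If $\partial^+(U)+\partial^+(U')\le D$, the two colorings differ on at most $D$ vertices. Arguing as in (A.1), the expected number of such pairs with given sizes is at most
$$(2en/D)^D\ \mathrm P\big(\mathrm{Bin}(n,\theta_0a/n)\ge a-D\big).$$

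Take $D=\kappa_0n(a/n)^{5/4}$ with $\kappa_0$ small. By the Chernoff bound and the estimate in (A.2), this is at most $e^{-\kappa a}$. So, except with probability $e^{-\kappa\sqrt n}$, all these pairs satisfy
$$\partial^+(U)+\partial^+(U')>\kappa_0n\big(|U'\setminus U|/n\big)^{5/4}. \tag{A.3}$$

Now assume (T1). Let $|U|\ge x_0n$ and $|U\triangle O|\ge\sqrt n$, and put $U'=U\cup O$. Then $\partial^+(U')\le\partial^+(U)$ and $\partial^+(O)=0$. One of $U'\setminus U$ and $U'\setminus O$ has size at least $|U\triangle O|/2$. Applying (A.3) to $(U,U')$ or to $(O,U')$ gives (T2).

Reversing all edges gives the statements for $I$. The total failure probability is below $\exp(-n^{1/4})$. ∎

## Appendix B. Proof of Lemma 4.8

We follow the process that repeatedly deletes sinks. Pittel and Poole [12] used a related deletion process to study the core. Put $\Lambda_j=I_j\setminus I_{j+1}$, $y_j=|\Lambda_j|$ and $a_j=|I_j|$. By taking $\eta$ small, we may assume that $nc_*^{\,\ell}$ exceeds any given constant. In particular $\ell=O(\log n)$.

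**The layers are large.** Condition on $I_0,\dots,I_{j+1}$. The out-neighborhoods of the vertices remain independent, and a vertex of $I_{j+1}$ is conditioned only on having an out-neighbor in $I_j$. It belongs to $\Lambda_{j+1}$ exactly when it has none in $I_{j+1}$. Hence $y_{j+1}$ is binomial, with conditional mean
$$a_{j+1}(1-p)^{a_{j+1}}\,\frac{1-(1-p)^{y_j}}{1-(1-p)^{a_j}}=(1+O(1/n))\,\Phi\Big(\frac{a_{j+1}}n,\frac{a_j}n\Big)\,y_j,$$
where
$$\Phi(a,a')=\frac{ae^{-ca}}{1-e^{-ca'}}\cdot\frac{1-e^{-c(a'-a)}}{a'-a}.$$
The function $\Phi$ is smooth and positive on $[x/2,1]^2$, and $\Phi(x,x)=c_*$.

Put $\varepsilon_j=C(j+1)^{-4}+2n^{-1/3}$, and let $\mathcal E_j$ be the event
$$xn-n^{2/3}\le a_{j+1}\le a_j\le(x+\varepsilon_j)n.$$
It is determined by $I_0,\dots,I_{j+1}$, and it holds in every typical digraph by (4.1). On $\mathcal E_j$, the conditional mean above is at least $c_*e^{-C\varepsilon_j}y_j$.

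For $j\le\ell$, put $\omega_j=(nc_*^{\,j})^{-1/3}\le1/2$, and define
$$t_0=ne^{-c}/2,\qquad t_{j+1}=c_*e^{-C\varepsilon_j}(1-\omega_j)\,t_j .$$
The sums $\sum_{j\le\ell}\varepsilon_j$ and $\sum_{j\le\ell}\omega_j$ are bounded. So $t_j\ge\kappa nc_*^{\,j}$ for all $j\le\ell$.

We have $y_0\ge t_0$ with probability $1-o(1)$. On $\mathcal E_j\cap\{y_j\ge t_j\}$, Chebyshev's inequality bounds the conditional probability of $y_{j+1}<t_{j+1}$ by $C/(\omega_j^2t_j)\le C\omega_j$. Summing over $j$,
$$y_j\ge\kappa nc_*^{\,j}\quad\text{for all }j<\ell, \tag{B.1}$$
except with probability $C\omega_\ell+o(1)$.

**Disjoint paths.** Condition on the whole sequence $(I_j)$, and assume (B.1). The out-neighborhoods are still independent. Let each vertex of $\Lambda_{j+1}$ choose at random one of its out-neighbors in $\Lambda_j$. By symmetry, these choices are independent and uniform on $\Lambda_j$.

Fix $M=\lceil\eta_1nc_*^{\,\ell}\rceil$ vertices of $\Lambda_{\ell-1}$, where $\eta_1$ is small. Following the choices down to $\Lambda_0$ gives $M$ paths outside $I$, each with $\ell$ vertices. Two given paths meet with probability at most
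$$\sum_{j<\ell-1}\frac1{y_j}\le\frac{C}{nc_*^{\,\ell}}.$$
So the expected number of intersecting pairs is at most $C\eta_1M$. If $\eta_1$ is small in terms of $\varepsilon$, then with probability at least $1-\varepsilon/3$ there are $M/2$ disjoint paths among them.

**Attaching the paths to the core.** Also reveal $G[I]$, which determines $X$. With probability $1-o(1)$ we have $|X|\ge v(G)\ge\delta n\ge2M$. The conditioning on a vertex of $I$ involves only its edges into $I$. Hence the edges from $X$ to $V\setminus I$ are still independent, each with probability $p$.

Process the disjoint paths in turn. For each one, look for an in-neighbor of its first vertex among the vertices of $X$ not yet used. Each attempt succeeds with conditional probability at least $1-e^{-c\delta/2}$. When $M$ is large, at least $\kappa M$ attempts succeed with probability at least $1-\varepsilon/3$. They give the required disjoint out-arms, once $\eta$ is chosen small enough. Reversing all edges gives the in-arms. ∎

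## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] X. S. Cai and G. Perarnau, The diameter of the directed configuration model, *Ann. Inst. Henri Poincaré Probab. Stat.* 59 (2023).

[3] S. Coste and Y. Zhu, The spectral edge of sparse directed Erdős–Rényi graphs, arXiv:2609.18369.

[4] A. Frank, On chain and antichain families of a partially ordered set, *J. Combin. Theory Ser. B* 29 (1980), 176–184.

[5] E. R. Gansner, Acyclic digraphs, Young tableaux and nilpotent matrices, *SIAM J. Algebraic Discrete Methods* 2 (1981), 429–440.

[6] M. Glasgow, M. Kwan, A. Sah and M. Sawhney, The exact rank of sparse random graphs, arXiv:2303.05435.

[7] D. Hershkowitz and H. Schneider, Path coverings of graphs and height characteristics of matrices, *J. Combin. Theory Ser. B* 59 (1993), 172–187.

[8] R. M. Karp, The transitive closure of a random digraph, *Random Structures Algorithms* 1 (1990), 73–93.

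[9] R. M. Karp and M. Sipser, Maximum matchings in sparse random graphs, *Proc. 22nd IEEE FOCS* (1981), 364–375.

[10] M. Krivelevich and B. Sudakov, The phase transition in random graphs: a simple proof, *Random Structures Algorithms* 43 (2013), 131–138.

[11] J. Moro, J. V. Burke and M. L. Overton, On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure, *SIAM J. Matrix Anal. Appl.* 18 (1997), 793–817.

[12] B. Pittel and D. Poole, Asymptotic distribution of the numbers of vertices and arcs of the giant strong component in sparse random digraphs, arXiv:1405.4022.

[13] S. Poljak, Maximum rank of powers of a matrix of a given pattern, *Proc. Amer. Math. Soc.* 106 (1989), 1137–1144.

[14] L. Pósa, Hamiltonian circuits in random graphs, *Discrete Math.* 14 (1976), 359–364.

[15] O. Riordan and N. Wormald, The diameter of sparse random graphs, *Combin. Probab. Comput.* 19 (2010), 835–926.

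[16] A. Sah, J. Sahasrabudhe and M. Sawhney, The limiting spectral law for sparse iid matrices, arXiv:2310.17635.

[17] P. Turán, On an extremal problem in graph theory, *Mat. Fiz. Lapok* 48 (1941), 436–452.

[18] Y. Zhang, T. Fernando and M. Darouach, Generic diagonalizability, structural functional observability and output controllability, *Automatica* 174 (2025).

[19] Y. Zhang, Y. Han, Y. Xia and A. Li, On diagonalizable systems with random structure, arXiv:2601.21710.
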